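# The V-operator and Compaction: No Complexity Dichotomy unless NP ⊆ SUBEXP

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner that inverts resolution is given a clause and looks for premises from which it follows. Muggleton and Buntine [2] introduced the V-operator for one such step. Nienhuys-Cheng [1] reduced this operator to finding generalizations and distinguished several levels of that problem. At the second level clauses are lists, and a generalization is recognized by matching the literals one by one. At the first level clauses are sets, and D is a generalization of R if Dθ = R for some substitution θ. Several literals of D may then fall together, but every literal of R must be reached. For example, {P(x,y), P(y,z)} is a generalization of R = {P(u,v), P(v,u)}, whereas {P(x,y)} only subsumes R. We ask how hard it is to recognize the first-level generalizations of a fixed clause R.

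For subsumption the answer is known. With R fixed it is a constraint satisfaction problem, so it is in P or NP-complete by the theorem of Bulatov [3] and Zhuk [4]. First-level generalization is, apart from a convention about loops, the *compaction* problem, studied by Vikas [6] and surveyed by Bodirsky, Kára and Martin [5]. The dichotomy carries over when R is a core, i.e. a reduced clause whose arguments are variables [5]. For graphs, a conjecture of Winkler and Vikas would also imply a dichotomy [5, Conjecture 2], and the counting version has one [8]. Zhuk [7] showed that requiring a surjective solution can be easier than prescribing values of variables, but his example is in P. Non-dichotomy results are known for infinite templates, e.g. [13]. To our knowledge it has been open whether every compaction problem with a finite template is in P or NP-complete.

We show that this fails unless every problem in NP can be solved in time 2^{n^ε} for every ε > 0. The underlying theorem is unconditional. For each k ≥ 2 we construct a function-free clause whose generalizations form a complete problem for polynomial time with O((log n / log log n)^k) nondeterministic bits. If NP ⊄ SUBEXP, these clauses give infinitely many inequivalent problems strictly between P and the NP-complete problems. This hypothesis is much weaker than the Exponential Time Hypothesis, whose status has recently been put in doubt (see [14]). Our clauses have four predicates, so the conjecture for graphs is not decided here.

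The algorithm uses an alternative of the kind found in [7]: either there is an easy solution, or the instance has special structure. Here the special structure is a family of linear forms that is closed under certain operations, and such a family has small dimension. This bound is in the spirit of the rank bounds in [15]. Its proof combines the edge-isoperimetric inequality [10] with a labelling argument like that of Erdős and Szekeres [11]. The main difficulty is that the easy solution must reach *every* literal of R, including those that start the hard computation.

In chapter 2 we give the definitions and state the results. In chapter 3 we study closed families of vectors. In chapter 4 we construct the clause. In chapter 5 we prove hardness, and in chapter 6 we give the algorithm and prove that it is complete. In chapter 7 we draw the consequences.

## 2 Generalizations and the V-operator

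### 2.1 Preliminaries

A clause is a finite set of literals. As in [1], we write D >= R if Dθ = R for some substitution θ. For a fixed clause R, the problem GEN(R) asks whether a given clause D satisfies D >= R.

Logarithms have base 2, and ℓ(n) = log n / log log n for n ≥ 16. Constants in O-notation may depend on k.

### 2.2 V-operator

Following [1], R is a resolvent of C₁ and C₂ on L₁ ∈ C₁ and L₂ ∈ C₂ if there are θ₁, θ₂ with

L₁θ₁ = ~L₂θ₂ and R = (C₁−L₁)θ₁ ∪ (C₂−L₂)θ₂.

The unifier need not be most general. Given C₁ and R, a complete V-operator can find all such C₂.

Take C₁ = {L}, where L is a propositional atom not occurring in R. The solutions are exactly the clauses {~L} ∪ D with D >= R. So GEN(R) is the problem of recognizing the outputs of a complete V-operator in its simplest situation.

### 2.3 Limited nondeterminism

**2.3.1 Definition** (cf. [9]). A language is in NP[ℓ^k] if it has witnesses of O(ℓ(n)^k) bits that can be checked in polynomial time. SUBEXP is the intersection of the classes DTIME(2^{n^ε}) for ε > 0.

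**2.3.2 Theorem.** For every k ≥ 2 there is a clause R_k, with four predicates of arity at most three and only variables as arguments, such that GEN(R_k) is complete for NP[ℓ^k] under polynomial-time many-one reductions.

**2.3.3 Corollary.** Suppose NP ⊄ SUBEXP. Then for all sufficiently large k, GEN(R_k) is neither in P nor NP-hard. These problems lie in infinitely many different polynomial-time Turing degrees.

From now on k ≥ 2 is fixed.

## 3 Closed families of vectors

Let V be a vector space over F₂. By a *vector* we mean a tuple a = (a₀,…,a_k) ∈ V^{k+1}. We call a₀ its *leading entry*.

**3.1 Definition.** For 1 ≤ j ≤ k, let φ_j(a,b,c) be the vector a with its entry a_j replaced by b_j + c₀. Let φ₀(a,b,c) = a, defined only if a₀ = b₀.

A triple (u,v,f) of members of F ⊆ V^{k+1} is *closed in F* if, for some j ∈ {0,…,k}, one of φ_j(u,v,f) and φ_j(v,u,f) is defined and belongs to F.

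**3.2 Proposition.** Let m ≥ 2, and let V be the space of affine forms in x₁,…,x_m. In time 2^{O(m^{1/k} log m)} we can list a set F ⊆ V^{k+1} in which every triple is closed, and which contains all constant vectors and all vectors (x_i,0,…,0).

**Proof.** Let E = {0,1,x₁,…,x_m} and s = ⌈(m+2)^{1/k}⌉. Choose an injection ν: E → {1,…,s}^k. Let F consist of all a such that a₀ ∈ E and, for each j ≥ 1, a_j is a sum of at most ν_j(a₀) members of E. Then F contains the required vectors, and |F| ≤ (m+2)^{1+ks}.

Let u,v,f ∈ F. If u₀ = v₀, we use φ₀. Otherwise ν(u₀) and ν(v₀) differ in some place j. After exchanging u and v if necessary, ν_j(v₀) < ν_j(u₀). Then v_j + f₀ is a sum of at most ν_j(u₀) members of E, so φ_j(u,v,f) ∈ F. ∎

Thus n vectors suffice for dimension of order ℓ(n)^k. We now show that this is optimal, with an extra condition needed in chapter 6.

**3.3 Proposition.** There is a constant c with the following property. Let F ⊆ V^{k+1} have at most n members, where n ≥ 16. For each member, let at most three other members be designated as its *parents*. Suppose that the leading entries span a space of dimension m > cℓ(n)^k. Then there are u,v,f ∈ F with different leading entries, none a parent of another, such that (u,v,f) is not closed in F.

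**Proof.** Choose a basis e₁,…,e_m among the leading entries. Let

Y = {a_j : a ∈ F, 1 ≤ j ≤ k}, L = log(kn), d = m/(20k).

Since k ≥ 2, we have d ≥ L^{3/2} when c is large.

Join two members of Y if their difference is some e_i. This gives a subgraph of a disjoint union of hypercubes. By the edge-isoperimetric inequality [10], a set Z of vertices of a hypercube induces a graph of average degree at most log |Z|. So every nonempty subset of Y induces average degree at most L.

Let Y₀ = Y, and let Y_{t+1} consist of the members of Y_t with more than d neighbours in Y_t. Then

|Y_{t+1}| ≤ |Y_t| L/d ≤ |Y_t| / √L.

The *level* λ(y) is the largest t with y ∈ Y_t. There are at most T = 1 + 2L/log L = O(ℓ(n)) levels. Call an index i *bad for y* if y + e_i ∈ Y and λ(y + e_i) ≥ λ(y). Each y has at most d bad indices.

For every i choose aⁱ ∈ F with leading entry e_i and with λ(aⁱ₁) + … + λ(aⁱ_k) as small as possible. For large c we have m > 28T^k. Hence 29 of the aⁱ have the same sequence of k levels.

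Join two of these 29 vectors if one is a parent of the other. Every subgraph has average degree at most 6, so the graph is 7-colourable. Thus there is a set W of five of them, none a parent of another.

At most 20 indices i have aⁱ in W or among the parents of members of W. At most 5kd = m/4 indices are bad for some w_j with w ∈ W and j ≥ 1. Choose an index i of neither kind and put f = aⁱ. Choose two members u,v of W that are not parents of f.

Since u₀ ≠ v₀, φ₀ is undefined. Suppose φ_j(u,v,f) ∈ F for some j ≥ 1. Its new entry v_j + e_i lies in Y and has level below λ(v_j) = λ(u_j). Its other entries are those of u. This contradicts the minimality of u. The same argument applies to φ_j(v,u,f). ∎

## 4 The clause R_k

### 4.1 States

The variables of R_k will be called *states*. We define states over any space V of affine functions with values in F₂. The variables of R_k are the states over V = F₂.

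There are three *markers* p, q, r. The letter μ denotes a marker and β denotes an element of V. A *load* is a marker or a vector.

Put M = 3k+5. For 0 ≤ j ≤ k, the numbers 3j+2, 3j+3, 3j+4 are the *slots of mode j*. So every t with 2 ≤ t < M is a slot. There is also an *initial mode*, whose only slot is M+2.

The states are the following.

1. The *blank* ⊥ and the *bits* ⟨β⟩.
2. The *signals* [0,μ] and [1,μ]; [t,a] for 2 ≤ t ≤ M and a load a; [M+1,β] and [M+2,β]. The first component is the *age*.
3. The *relays* [i,a]′ and [i,a]″, for every signal [i,a] whose age is a slot.
4. The *full inputs* σ, which are of two kinds.
   - σ assigns vectors a,b,c to the three slots of a mode j, where φ_j(a,b,c) is defined. Then out(σ) = φ_j(a,b,c).
   - σ assigns some β to the slot M+2. Then σ is called *initial*, and out(σ) = (β,0,…,0).

   We write σ_i for the content of slot i.
5. The *companions* σ⁺, σ′_i and σ″_i of a full input σ, where i is a slot of σ.
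6. The *partial inputs* π. These assign loads to a nonempty set of slots of one mode j ∈ {0,…,k}. We exclude all assignments of three vectors, and we exclude (p,q,r) and (q,p,r).

### 4.2 Literals

Over V we have the following literals, for all choices for which the arguments are states.

- (P1) P(s,⊥), where s is ⊥, a bit, a partial input or a relay [i,a]″.
- (P2) P([t,a],[t+1,a]).
- (P3) P([M,μ],[M+1,β]).
- (P4) P(⊥,s), where s is a signal of age at least 2 or a relay [i,a]″.
- (P5) P([i,a]′,[i,a]″) and P(σ′_i,σ″_i).
- (P6) P(σ,σ⁺) and P(σ⁺,[2,out(σ)]).
- (Q1) Q(⊥,s) for every state s.
- (Q2) Q([i,a],[i,a]′) and Q([i,σ_i],σ′_i).
- (Q3) Q([i,a]″,π) if π assigns a to i, and Q(σ″_i,σ).
- (Q4) Q([1,μ],[0,μ]) and Q([M+1,β],⊥).
- (Q5) Q([M,a],⟨a₀⟩) for a vector a, and Q([M,μ],s) where s is ⊥ or a bit.

**4.2.1 Definition.** R_k consists of these literals over F₂, together with the following.

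- (G) G(s,s′,s″) for s,s′,s″ ∈ {⊥,⟨0⟩,⟨1⟩}, subject to one condition: if s and s′ are bits, then s″ is their NAND.
- (O) O(⊥) and O(⟨1⟩).

**4.2.2 Remark.** A signal travels along P-literals, and its age counts the steps. A path of literals Q, P, Q delivers it to the slot given by its age. When three vectors meet, their output is sent on. The three markers cannot meet in the order (p,q,r) or (q,p,r). A marker that travels beyond age M produces a freely chosen element of F₂, and this starts the hard computation. A vector cannot travel beyond age M.

### 4.3 Runs

A *quiet run* is a quadruple (s₀,s₁,s₂,s₃) of states such that R_k contains

P(s₀,s₁), Q(s₁,s₂), P(s₂,s₃) and P(s₃,⊥).

The three *loud runs* are ([0,μ],[1,μ],[0,μ],[1,μ]). They satisfy the first three of these conditions.

**4.3.1 Proposition.** Every literal of R_k that mentions a marker is Q(⊥,s₀), P(s₀,s₁) or Q(s₁,s₂) for some run.

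**Proof.** Use the loud runs and the following quiet runs.

- (s,⊥,⊥,⊥), where s is a partial input or a relay [i,a]″.
- (s,[i,μ],[i,μ]′,[i,μ]″), where 2 ≤ i < M and s is ⊥ or [i−1,μ].
- (s,[M,μ],s′,⊥), where s is ⊥ or [M−1,μ], and s′ is ⊥ or a bit.
- ([M,μ],[M+1,β],⊥,⊥).
- (s,[i,a]″,π,⊥), where π assigns a to i, and s is ⊥ or [i,a]′.

Every state that mentions a marker occurs here as s₀, which accounts for (Q1). All other literals with a marker occur as P(s₀,s₁) or Q(s₁,s₂). ∎

## 5 Hardness of recognizing generalizations

**5.1 Theorem.** Given a NAND circuit Γ with m ≥ 2 inputs, we can construct in time 2^{O(m^{1/k} log m)}·poly(|Γ|) a clause D such that D >= R_k iff Γ is satisfiable.

**Proof.** We may assume that every input feeds a gate. Take V and F from 3.2. The variables of D are states over V, together with one new variable for each gate. The input x_i of Γ is represented by ⟨x_i⟩.

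*Construction of D.*

(1) Include all literals of R_k.

(2) For a ∈ F and 2 ≤ t < M, include P([t,a],[t+1,a]).

(3) For every i and μ, include P([M,μ],[M+1,x_i]) and P([M+1,x_i],[M+2,x_i]).

(4) Consider each initial input σ whose content is one of x₁,…,x_m, and each full input σ whose three contents and output lie in F. Include P(σ,σ⁺) and P(σ⁺,[2,out(σ)]). For each slot i of σ, include

Q([i,σ_i],σ′_i), P(σ′_i,σ″_i) and Q(σ″_i,σ).

(5) For every i, include Q([M,(x_i,0,…,0)],⟨x_i⟩). Include a G-literal for each gate and an O-literal for the output.

The time bound follows from 3.2.

Suppose that Γ is satisfiable. Evaluate all forms and gates at a satisfying assignment. This maps D into R_k and fixes the literals in (1). Hence D >= R_k.

Conversely, let Dθ = R_k. The only literal P(s,s) of R_k is P(⊥,⊥), so ⊥θ = ⊥. For each marker μ there is a variable z with zθ = [0,μ]. We determine what z can be.

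The state [0,μ] occurs neither in a G-literal nor as the second argument of a P-literal. So the same holds for z. This excludes gates, bits, ⊥, the states [i,a]″, σ″_i and σ⁺, and all signals of positive age. For the signals [2,a] with a ∈ F we use that a = φ₀(a,a,a).

If z were a partial input or a relay [i,a]′, a P-path of length one or two would lead from z to ⊥. Then ⊥θ would be [1,μ] or [2,μ], which is impossible.

If z = σ′_i, then σ″_iθ = [1,μ], and σθ = [0,μ] by (Q4). Whenever σθ = [0,μ], we have [2,out(σ)]θ = [2,μ].

So for each μ one of the following holds:

(a) [0,μ′]θ = [0,μ] for some marker μ′;

(b) [2,a]θ = [2,μ] for some a ∈ F.

Suppose that (b) holds for p, q, r, with vectors u, v, f respectively. The triple (u,v,f) is closed in F, so step (4) has used a full input σ with contents (u,v,f) or (v,u,f). Follow the literals of (2) and (4). They force σθ to be a partial input that assigns (p,q,r) or (q,p,r) to the slots of σ. There is no such state.

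Hence (a) holds for some μ, and then [M,μ′]θ = [M,μ]. By (3) there are β_i ∈ F₂ with [M+2,x_i]θ = [M+2,β_i].

The initial mode has no partial inputs. So (4) forces θ to map the initial input with content x_i to the one with content β_i. By (4), (2) and (5) we get ⟨x_i⟩θ = ⟨β_i⟩. The G-literals now evaluate Γ at (β₁,…,β_m), and the O-literal says that the value is 1. ∎

**5.2 Corollary.** GEN(R_k) is hard for NP[ℓ^k].

**Proof.** On an input of length n, the witness test is a circuit of polynomial size with m = O(ℓ(n)^k) inputs. Then m^{1/k} log m = O(log n), so the construction of 5.1 takes polynomial time. ∎

## 6 A complete algorithm with few guesses

Let D be a clause of size at most n, where n ≥ 16. We may assume that D has only positive literals, with predicates P, Q, G, O and variables as arguments. Otherwise D >= R_k is false.

### 6.1 A partial order on states

We order the states as follows.

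- The blank ⊥ is least.
- Partial and full inputs are ordered by inclusion of assignments.
- [i,σ_i]′ ≤ σ′_i and [i,σ_i]″ ≤ σ″_i.

There are no other strict comparisons.

The *type* of a state is obtained by replacing every element of V in it by a placeholder. Markers, ages and slots are kept. Types inherit the order, and any two types have a meet. If τ ≤ type(s), there is exactly one state s|τ ≤ s of type τ. A *type literal* is a literal of R_k with its states replaced by their types.

**6.1.1 Proposition.**

(a) The argumentwise meet of two type literals with the same predicate is a type literal.

(b) Restrict the arguments of a literal to lower or equal types. If these types form a type literal, the result is again a literal. For P and Q this holds over every V.

**Proof.** Both statements are immediate for G and O.

(a) Consider P, and suppose first that the first arguments have meet ⊥. The only second arguments not permitted after ⊥ have type [1,μ], σ″_i or σ⁺. Each of these is maximal and determines a nonblank first argument. So none of them can be the meet of the second arguments.

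If the meet of the first arguments is a bit, a partial input or a relay [i,a]″, then one of the second arguments is ⊥, and (P1) applies. In the remaining cases the two type literals are equal, or they are the two comparable forms of (P5).

For Q, a blank first argument is covered by (Q1). Otherwise the two type literals are equal, or both come from (Q2) with the same slot and load type, or both from (Q3) with the same slot and load type, or both from the second form of (Q5). Each of these groups is closed under meets.

(b) If the new first argument is ⊥, or if the predicate is P and the new second argument is ⊥, being a literal depends only on the types. The only other proper restrictions are the following.

- The second form of (P5), (Q2) or (Q3) becomes the first form.
- Slots other than i are deleted from π in (Q3).
- The bit in Q([M,μ],⟨β⟩) becomes ⊥.

Each of these gives a literal. ∎

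### 6.2 Formal states

Suppose that Dθ = R_k. For each literal of R_k choose a literal of D that is mapped to it. The variables of the chosen literals are the *seeds*. Their number is bounded by a constant.

We use the standard propagation for constraints that are closed under meets [12]. Give each seed x the type of xθ, and give all other variables the type ⊥. While the current types of some literal of D do not form a type literal, raise them to the least type literal above them.

By 6.1.1(a) this step is well defined, and the types stay below those given by θ. The process stops in polynomial time, with types τ(x). By 6.1.1(b), the map x ↦ xθ|τ(x) still sends D into R_k. It agrees with θ on the seeds, so it sends D onto R_k. We replace θ by this map.

Introduce an unknown over F₂ for every placeholder in every τ(x). Let Λ be the system which says that:

- the seeds have their given states;
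- full inputs of mode 0, and their companions, satisfy the condition of φ₀;
- every P- and Q-literal of D is mapped into R_k.

Since the types are fixed, Λ is a system of linear equations, and θ solves it.

Let V be the space of affine functions on the solution set of Λ. Each unknown is an element of V. So each variable of D has a state over V, its *formal state*. The P- and Q-literals of D become literals over V. A state over V *occurs* if it is the formal state of a variable. It is *constant* if all its entries from V are constant. Seeds have constant formal states. All of this can be computed in polynomial time from D and the states of the seeds.

**6.2.1 Proposition.**

(a) The leading entry of a vector in an occurring state is constant, or is the content of an occurring initial input.

(b) Let σ be a nonconstant occurring full input. Then for some slot i, D has three literals whose formal images are

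Q([i,σ_i],σ′_i), P(σ′_i,σ″_i) and Q(σ″_i,σ).

**Proof.** Follow the propagation, giving each variable its formal state restricted to its current type. By 6.1.1(b), each step on a P- or Q-literal produces a literal over V.

(a) At the start all states are constant. Later, a vector is either copied from an earlier state or produced as out(σ) by (P6). In the second case its leading entry is the content of σ, if σ is initial, and is the leading entry of the first content of σ otherwise. The claim follows by induction.

(b) Consider the first step at which a variable receives σ or a companion of σ. This step uses (Q3) and fills the last slot of some variable w. Choose a slot i with σ_i nonconstant.

At this step or earlier, slot i of w was filled through a literal Q(y,w), where y had the state [i,σ_i]″. The variable y is not a seed. So it received this state through a literal P(x,y), where x had the state [i,σ_i]′. Likewise x received its state through a literal Q(z,x), where z had the state [i,σ_i].

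At the end w has the state σ. By (Q3) and (P5), y and x then have the states σ″_i and σ′_i. ∎

Let F be the least set of vectors that contains out(σ) whenever σ occurs and

- σ is initial and nonconstant, or
- the three contents of σ lie in F.

Then |F| ≤ n. The leading entries of F are exactly the nonconstant contents of occurring initial inputs. Let m be the dimension of their span.

For a ∈ F, let σᵃ be the full input by which a first enters F. If σᵃ is not initial, its contents are the *parents* of a. They are different from a.

### 6.3 The algorithm

Let K be the number of quiet runs. Enlarge the constant c of 3.3 so that c ≥ K+3.

A *bit variable* is a variable whose type τ(x) is that of a bit. We *complete the bits* with respect to a linear system as follows.

- A bit variable whose value is the same in all solutions receives that value.
- Then, as long as D has a literal G(x,y,z) with x and y assigned and z unassigned, z receives the NAND of their values.
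- The remaining bit variables receive ⊥.

If θ solves the system, then all bits assigned in this way agree with θ. Hence all G- and O-literals are mapped into R_k.

**Algorithm for GEN(R_k)**

(1) Guess a literal of D for each literal of R_k. This gives the seeds and their states.

(2) Compute τ, Λ, the formal states, F and m. Reject if this fails.

(3) If m ≤ cℓ(n)^k, compute a basis of the span of the leading entries of F and guess its values. Add these equations to Λ. Take any solution for the variables that are not bit variables, and complete the bits with respect to the enlarged system.

(4) If m > cℓ(n)^k, construct the substitution of 6.4.

(5) Accept iff the substitution obtained maps D onto R_k.

The algorithm guesses O(log n) + O(ℓ(n)^k) = O(ℓ(n)^k) bits. It is sound because of (5).

### 6.4 Moving the markers

**6.4.1 Proposition.** In the situation of 6.2, suppose that m > cℓ(n)^k. Then from D and the states of the seeds we can compute in polynomial time a substitution that maps D onto R_k.

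**Proof.** By exhaustive search find u,v,f ∈ F as in 3.3. We erase the old markers and all nonconstant information, and we put new markers at u, v and f.

Define χ on loads and on elements of V as follows:

- χ(u) = p, χ(v) = q and χ(f) = r;
- χ(a) = a if a is a constant vector or a constant element of V;
- χ(a) = ⊥ otherwise, in particular if a is a marker.

To every run we assign a full input, called its *host*. The loud runs of p, q, r get the hosts σᵘ, σᵛ, σᶠ. The quiet runs get distinct nonconstant occurring initial inputs whose contents differ from u₀, v₀, f₀. There are enough of these because m > K+3.

All hosts are different. Every content of a host has χ-value ⊥, since it is nonconstant and none of u,v,f is a parent of one of u,v,f. The output of the host of a quiet run also has χ-value ⊥.

We define a map ψ on the occurring states other than bits.

1) ψ(⊥) = ⊥. In a signal or relay, replace the content a by χ(a). The result is ⊥ if χ(a) = ⊥.

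2) In a partial input, or in a full input that is not a host, apply χ to all contents and delete the slots that get ⊥. The result is ⊥ if no slot remains.

3) If σ is constant, its companions are unchanged. If σ is nonconstant and not a host, put ψ(σ⁺) = ⊥, and treat σ′_i and σ″_i as rule 1) treats [i,σ_i]′ and [i,σ_i]″.

4) If σ is the host of (s₀,s₁,s₂,s₃), then for all slots i of σ map σ′_i, σ″_i, σ, σ⁺ to s₀, s₁, s₂, s₃ respectively.

Rule 2) always gives a state. It gives three vectors only for a constant full input. If it gave (p,q,r) or (q,p,r), then a full input with contents (u,v,f) or (v,u,f) would occur. Its output would lie in F, and (u,v,f) would be closed in F.

Our substitution applies ψ to the formal states and completes the bits with respect to Λ.

*D is mapped into R_k.* The G- and O-literals were treated in 6.3. We check the other literals by their formal images.

- (P1), (P4) and (Q1) become literals of (P1), (P4) or (Q1).
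- In (P2), and in the first forms of (P5) and (Q2), both arguments become ⊥ or both receive the same new content. New markers appear only at ages from 2 to M, so the result is a literal.
- In (P3) the first argument becomes ⊥, and (P1) or (P4) applies.
- In the first form of (Q3), either the first argument becomes ⊥, or the new partial input assigns χ(a) to slot i.
- (Q4) is unchanged or becomes Q(⊥,⊥).
- (Q5) with a constant vector is unchanged. In every other case of (Q5), the first argument becomes ⊥ or [M,μ], and the second becomes ⊥ or a bit.

There remain the five kinds of literals that belong to a full input σ:

Q([i,σ_i],σ′_i), P(σ′_i,σ″_i), Q(σ″_i,σ), P(σ,σ⁺), P(σ⁺,[2,out(σ)]).

If σ is constant, they are unchanged.

Let σ be nonconstant and not a host. Then ψ(σ) is ⊥ or a partial input. If χ(σ_i) ≠ ⊥, the first three literals become the first forms of (Q2), (P5) and (Q3). Otherwise they become literals of (Q1) and (P1). The last two become literals of (P1) or (P4).

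Let σ be the host of (s₀,s₁,s₂,s₃). The first four literals become

Q(⊥,s₀), P(s₀,s₁), Q(s₁,s₂), P(s₂,s₃).

The last becomes P(s₃,⊥) for a quiet run and P([1,μ],[2,μ]) for a loud run. All of these belong to R_k.

*Every literal of R_k is reached.* A literal without markers is reached by the literal of D chosen for it in 6.2. Indeed, the variables of that literal have constant formal states without markers, and these are unchanged.

By 4.3.1, a literal with a marker is Q(⊥,s₀), P(s₀,s₁) or Q(s₁,s₂) for some run. By 6.2.1(b), applied to the host of this run, D has literals that are mapped to all three. ∎

### 6.5 Completeness

**6.5.1 Theorem.** If D >= R_k, the algorithm accepts for some guess. Hence GEN(R_k) ∈ NP[ℓ^k].

**Proof.** Let Dθ = R_k, and guess the seeds as in 6.2. If m > cℓ(n)^k, we apply 6.4.1.

Otherwise guess in step (3) the values given by θ. By 6.2.1(a), the leading entry of every occurring vector is then the same in all solutions of the enlarged system.

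Every bit variable is a seed, or was raised by the first form of (Q5), or was raised by a G-literal from earlier bit variables. By induction, completing the bits assigns all of them, with the same values as θ.

So the literals of (G), (O) and the first form of (Q5) are mapped into R_k. No other literal restricts the value of a bit variable, and the other literals are mapped into R_k because Λ holds. The seeds keep their states, so every literal of R_k is reached. ∎

Together, 5.2 and 6.5.1 prove Theorem 2.3.2.

## 7 Consequences

**7.1 Proof of Corollary 2.3.3.** By trying all guesses we can solve GEN(R_j) in time 2^{O((log n)^j)}. The same bound holds for every problem that is polynomial-time Turing reducible to GEN(R_j). So if GEN(R_j) were NP-hard, we would have NP ⊆ SUBEXP.

Now fix j, and suppose that GEN(R_k) is Turing reducible to GEN(R_j) for infinitely many k. By 5.1, satisfiability of circuits of size n can then be decided in time

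2^{O((n^{1/k} log n)^j)}

for arbitrarily large k. Again NP ⊆ SUBEXP.

Thus only finitely many of our problems reduce to any one of them. In particular, only finitely many are in P, and they lie in infinitely many degrees. ∎

**7.2 Remark.** The definition of compaction in [5] requires all elements to be reached, but not the tuples whose entries are all equal. Theorem 2.3.2 holds for that definition too, and also if only the elements have to be reached. The converse direction of 5.1 uses only that the three states [0,μ] are reached. In chapter 6 we choose seeds only for the required literals and states, and the proofs are unchanged.

**7.3 Remark.** A natural way to test D >= R is to guess a preimage for each literal of R, as in [1, 3.1.3] and [5], and then to solve the remaining extension problem. For R_k that extension problem is NP-complete.

To see this, keep in steps (2) and (4) of 5.1 only the vectors (x_i,0,…,0) and the initial inputs, and require θ to fix the copy of R_k. This clause has polynomial size, and the last two paragraphs of that proof still apply. Our algorithm avoids the extension problem because it is free to change the chosen preimages.

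## 8 Conclusion and future work

Recognizing the generalizations of a fixed clause is easy at the second level, and subsumption of a fixed clause is in P or NP-complete. At the first level we have found complete problems for a whole sequence of classes of limited nondeterminism. Unless NP ⊆ SUBEXP, there is therefore no such dichotomy for compaction to finite structures, nor for the outputs of a complete V-operator.

Two questions remain. Our clauses use four predicates, and we have not shown that one symmetric binary predicate suffices. We also do not know whether the hypothesis of 2.3.3 can be weakened to P ≠ NP.
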